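# Weighted ℓ₂ Change Detection over Convex Sets: The Best Polynomial-Time Exponent, Assuming One-Way Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose the pre- and post-change distributions on $n$ symbols lie in known convex sets $\mathcal P\subseteq\mathcal Q$ and are at $\ell_2$ distance at least $\rho$. We ask how close an efficient test can come to the minimax test, in the worst case over the sets. We give a weighted $\ell_2$ statistic whose weights combine the observed counts with a center of $\mathcal P$. At level $e^{-L}$ and for any fixed $\theta<1$, it needs $O(1+(n/L)^{2/3})$ times the minimax sample size for separation $\theta\rho$. For $\theta=1$ the exponent is $3/4$. If one-way functions exist and $L\le n^{1-\varepsilon}$, no efficient test improves either exponent, even for explicit polytopes. The same exponents govern the latency of change detection with false alarm rate $1/\gamma$, where $L\asymp\ln\gamma$, when the minimax latency is at most $\sqrt\gamma/3$ and the pre-change record may be as short as the latency. For centrally symmetric ellitopes and a constant level, by contrast, semidefinite programming gives weights that are minimax up to a logarithmic factor in $\rho$.

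## I. Introduction

On a large alphabet, a change must often be detected long before the new distribution can be estimated. Prior knowledge is then valuable, provided a practical procedure can use it.

Xie and Xie [1] proposed a way to do so. They describe the prior knowledge by convex quadratic constraints on the probability simplex, and they choose the weights of an $\ell_2$ statistic by semidefinite programming. Their lower bound on the sample size concerns the unconstrained simplex. This leaves open whether optimized weights, or any efficient procedure, can approach the best performance that a *given* convex prior allows.

We answer this question. Let $\theta\in(0,1]$ be fixed, and compare a test at separation $\rho$ with the minimax test at separation $\theta\rho$, both at level $e^{-L}$.

- A weighted $\ell_2$ test loses a factor $O(1+(n/L)^{2/3})$ in sample size if $\theta<1$, and $O(1+(n/L)^{3/4})$ if $\theta=1$. This holds for all nested convex sets, with no bound on probabilities or likelihood ratios (Theorem 1).
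- If one-way functions exist and $L\le n^{1-\varepsilon}$, there are polytopes on which every efficient test loses these factors, up to $n^{\varepsilon}$ (Theorem 2). Unlimited time for optimizing the weights does not help. For $\theta\ge0.9$ the hard instance uses a single prior set, as in [1].
- Both results carry over to sequential detection, under the false alarm and latency criteria of Section IV (Theorem 3).

Section II gives the set-up and related work. Section III presents the test and its optimality. Section IV treats sequential detection, and Section V treats symmetric priors. The proofs are in the appendix.

## II. Preliminaries

### A. Problem Set-Up

Let $\Delta_n$ be the probability simplex, $n\ge2$. An *instance* consists of nonempty compact convex sets $\mathcal P\subseteq\mathcal Q\subseteq\Delta_n$ and a number $\rho>0$. Its alternatives are
$$\mathrm{Alt}(\rho)=\{(p,q)\in\mathcal P\times\mathcal Q:\ \|p-q\|_2\ge\rho\}.$$
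A test, possibly randomized, sees $N$ independent observations from each of $p$ and $q$. It has *level* $e^{-L}$ if it rejects with probability at most $e^{-L}$ whenever $p=q\in\Delta_n$. Throughout, $L\ge2$. The *minimax sample size* $N^*(\rho,L)$ is the least $N$ for which some test of this level has power at least $1/2$ on $\mathrm{Alt}(\rho)$. The letter $C$ denotes absolute constants.

The priors of [1] have the form $\mathcal P=\mathcal Q=\{p\in\Delta_n:p^TQ_kp\le1,\ k\le K\}$ with $Q_k\succeq0$. Every polytope in $\Delta_n$ has this form. Indeed, adding a multiple of $\sum_ip_i=1$ to a linear inequality and rescaling turns it into $(a^Tp)^2\le1$ with $a\ge0$.

A sequence of tests is *efficient* if it is computed by randomized circuits of size polynomial in $n+N$. The circuits may depend arbitrarily on the instance. One-way functions are understood to be secure against polynomial-size circuits.

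### B. Related Work

Convex programming yields nearly optimal tests between two convex hypotheses [2] and nearly minimax estimates on ellitopes in Gaussian noise [3]. Gaussian testing under orthosymmetric convex constraints is studied in [4], [5]. In our problem the prior sets are convex, but $\mathrm{Alt}(\rho)$ is not, and no symmetry is assumed.

Without a prior, closeness testing is well understood [6]–[10], and local rates appear in [11]. Our statistic reweights the summands of [7], [8]. The rate $n^{2/3}L^{1/3}$ is known for constant $\ell_1$ separation [10], and the exponent $3/4$ for Hellinger separation [9]. Hiding light symbols among heavy ones goes back to [6]. These are worst-case sample sizes over the simplex. Here the exponents describe the ratio to the optimum of each convex instance. The inequality in Proposition 1 is an approximate form of the optimality condition for log-optimal portfolios [12].

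Cryptographic gaps in sample complexity were first shown for learning problems [13]. Gaps in minimax detection are known for nonconvex sparse models under the planted clique hypothesis [14], [15]. Hardness of norm maximization over polytopes [16] does not by itself obstruct testing, since a test need not compute its own power. Our construction uses Sherali–Adams tables [17], rounding by conditioning in the spirit of [18], and proofs of proximity [19], [20]. We know of no earlier matching bounds on the loss of efficient tests over convex priors.

## III. Weighted ℓ₂ Divergence Test

### A. A Center of the Prior Set

The test uses the prior through a single point, an approximate maximizer of $\prod_ic_i$ over $\mathcal P$. We set $0/0=0$ and $a/0=\infty$ for $a>0$.

**Proposition 1 (Center).** *With $O(n\ln n)$ linear optimizations over $\mathcal P$, one can find $c\in\mathcal P$ such that*
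$$\sum_i p_i/c_i\le2n\qquad\text{for all }p\in\mathcal P.\tag{1}$$

### B. Test Statistic

Fix $\theta\in(0,1]$ and put $\eta=1-\theta$. Define
$$W=\max\{1,\ (n/L)^{1/4},\ (\eta n/L)^{1/3}\},\qquad \Gamma=L+n/W,$$
and the weighted $\ell_2$ divergence
$$D(p,q)=\sum_i\frac{(p_i-q_i)^2}{p_i+q_i+\eta c_i}.$$

Let $\bar N=N/2$. Draw independent Poisson variables $N_1,N_2$ with mean $\bar N$, and accept if either exceeds $N$. Otherwise let $X_i$ and $Y_i$ count symbol $i$ among the first $N_1$ and $N_2$ observations of the two samples. Put $S_i=X_i+Y_i$ and
$$\sigma_i=\min\Big\{W,\ \max\Big\{1,\frac1{\eta\bar Nc_i}\Big\}\Big\},$$
$$\chi=\sum_i\sigma_i\frac{(X_i-Y_i)^2-S_i}{S_i},\qquad V=\sum_i\sigma_i^2\,\mathbf 1\{S_i\ge2\}.$$
The test rejects when
$$\chi>2\sqrt{LV}+2LW.\tag{2}$$
The weights emphasize repeated observations of symbols that the prior says are rare. The test uses neither $\mathcal Q$ nor $\rho$.

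**Proposition 2 (Test Properties).** *Test (2) has level $e^{-L}$. For $p\in\mathcal P$ and any $q\in\Delta_n$, its power is at least $3/4$ when $N\ge C\Gamma/D(p,q)$.*

### C. Comparison With the Minimax Test

Let
$$R=1+\min\{(n/L)^{3/4},\ (1-\theta)^{-1/3}(n/L)^{2/3}\}.$$

**Theorem 1 (Sample Complexity).** *For every instance and every $\theta\in(0,1]$, test (2) has power at least $3/4$ on $\mathrm{Alt}(\rho)$ whenever*
$$N\ge C\,R\,N^*(\theta\rho,L).$$

### D. Optimality Among Efficient Tests

**Theorem 2 (Computational Lower Bound).** *Assume that one-way functions exist. Fix $\varepsilon\in(0,1)$ and $\theta\in(0,1]$. Let $\kappa=2/3$ if $\theta<1$ and $\kappa=3/4$ if $\theta=1$. There is a sequence of instances with $n\to\infty$, whose sets are polytopes given by polynomially many explicit inequalities, with the following property.*

*Let $2\le L\le n^{1-\varepsilon}$. Every efficient sequence of tests with level $e^{-L}$ and power at least $1/2$ on $\mathrm{Alt}(\rho)$ uses*
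$$N\ge n^{-\varepsilon}(n/L)^{\kappa}\,N^*(\theta\rho,L)$$
*observations, for all large $n$ in the sequence. Moreover:*

1. *If $\theta\ge0.9$, one can take $\mathcal P=\mathcal Q$.*
2. *If subexponentially secure pseudorandom functions exist, the bound holds with $\kappa=2/3$ and $\theta=\exp(-(\ln n)^{1/3})$.*

Under the assumption of part 2, therefore, no efficient test is minimax up to polylogarithmic factors in both sample size and separation.

The construction exploits the difference between $\ell_2$ distance and statistical distance. A small perturbation of frequent symbols can dominate $\|p-q\|_2$ while remaining invisible in the sample. On those symbols we store a proof that the rare symbols follow a pseudorandom pattern. Linear constraints ensure that every perturbation of large norm carries such a pattern. Exhaustive search over the seed finds the pattern from few observations, whereas an efficient test cannot tell it from a random one.

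**Remark 1 (Level on the Prior Set Only).** The proof of Theorem 2 uses the level of the efficient test only for $p=q\in\mathcal P$. When $\mathcal P=\mathcal Q$, the proof of Theorem 1 uses the level of the minimax test only there as well. Thus, for $\theta\ge0.9$, the exponents are also exact in the formulation of [1].

**Remark 2 (The Prior Is Needed).** For every fixed $\theta$ and $L\le n^{1-\varepsilon}$, a test that ignores the sets loses $n^{-\varepsilon}(n/L)^{3/4}$ on some instance, along a sequence of values of $n$. This needs no computational assumption (Appendix D). The center $c$ is what lowers the exponent to $2/3$.

## IV. Sequential Change Detection Procedures

The observations are independent, with law $p$ up to time $\nu$ and law $q$ afterwards. Call a stopping time $\mathcal T$ *$\gamma$-valid* if, when there is no change,
$$\mathbb P_p(\mathcal T\le t)\le t/\gamma\qquad\text{for all }t\text{ and all }p\in\Delta_n.$$
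This implies an average run length of at least $\gamma/2$.

We measure delay by a quantile, as in [21]. The *latency* of $\mathcal T$ on a set of pairs is the least $T$ such that $\mathbb P(\mathcal T\le\nu+T)\ge1/2$ for every pair in the set and every $\nu\ge T$. So the pre-change record may be as short as the delay, as with the equal windows of [1]. Let $T^*(\rho,\gamma)$ be the least latency on $\mathrm{Alt}(\rho)$ of a $\gamma$-valid procedure. A procedure is *efficient* if the event $\{\mathcal T\le t\}$ is decided by a randomized circuit of size polynomial in $n+t$.

Our procedure takes $L=\ln(2\gamma)$. For each $w=1,2,4,\dots$ and each multiple $t\ge3w$ of $w$, it applies (2) to the blocks $(t-3w,t-2w]$ and $(t-w,t]$. It stops at the first rejection.

**Theorem 3 (Detection Latency).**

1. *Let $\gamma\ge30$. This procedure is $\gamma$-valid, and its latency on any pair with $p\in\mathcal P$ is at most $C\Gamma/D(p,q)$. If $T^*(\theta\rho,\gamma)\le\sqrt\gamma/3$, its latency on $\mathrm{Alt}(\rho)$ is at most $C\,R\,T^*(\theta\rho,\gamma)$.*
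2. *Take the assumptions and instances of Theorem 2, and let $n^{40}\le\gamma\le\exp(n^{1-\varepsilon})$. For all large $n$ in the sequence, $T^*(\theta\rho,\gamma)\le\sqrt\gamma/3$, and every efficient $\gamma$-valid procedure has latency on $\mathrm{Alt}(\rho)$ at least*
$$n^{-\varepsilon}(n/\ln\gamma)^{\kappa}\,T^*(\theta\rho,\gamma).$$

## V. Optimized Weights for Symmetric Ellitopes

With central symmetry, the approach of [1] succeeds once full weight matrices are allowed. Suppose
$$\mathcal Q=\{c+\delta:\ \mathbf 1^T\delta=0,\ \delta^TQ_k\delta\le1,\ k\le K\}\subseteq\Delta_n,$$
where $Q_k\succeq0$ and the center of symmetry $c$ is positive and lies in $\mathcal P$. Suppose also that $\mathrm{Alt}(\rho)$ is nonempty. Put $G=\mathrm{Diag}(c)$, and let $S_*$ minimize $\|G^{-1/2}SG^{-1/2}\|_F$ subject to
$$S\succeq0,\quad S\mathbf 1=0,\quad \mathrm{Tr}\,S\ge\rho^2,\quad\mathrm{Tr}(SQ_k)\le4\ \ (k\le K).\tag{3}$$
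Set $\Sigma=G^{-1}S_*G^{-1}$. Let $d_a$ be the difference of the indicator vectors of the $a$-th observations in the two samples. Reject when
$$\sum_{a\ne b}d_a^T\Sigma d_b>\Big(18\sum_{a\ne b}(d_a^T\Sigma d_b)^2\Big)^{1/2}.$$

**Proposition 3 (Symmetric Priors).** *This test has level $e^{-2}$. It has power at least $1/2$ on $\mathrm{Alt}(\rho)$ whenever $N\ge N^*(\theta\rho,2)$, where $\theta=(C\ln(2K))^{-1/2}$.*

The proof adapts the randomized rounding used for ellitopes in [3].

## VI. Conclusion

Assuming one-way functions, a convex prior can contain information that no efficient detector can use. In the worst case, one weighted $\ell_2$ statistic attains the best exponent available to efficient procedures.

The lower bound is a worst-case statement, and its instances have polynomially small separation and polynomially large sample sizes. We have not determined the exponent for $\mathcal P=\mathcal Q$ with $\theta<0.9$, or for pre-change records much longer than the delay.

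## Appendix: Proofs

We repeatedly use the Cauchy–Schwarz bound
$$\mathbb P_1(\text{reject})^2\le\big(1+\chi^2(\mathbb P_1\|\mathbb P_0)\big)\,\mathbb P_0(\text{reject}).\tag{4}$$

### A. Proof of Proposition 1 (Center)

Let $I$ be the set of coordinates that do not vanish identically on $\mathcal P$. Start from the average $c$ of maximizers of $p_i$, $i\in I$. Then $\prod_Ic_i$ is at least $n^{-n}$ times its maximum over $\mathcal P$.

While some $p\in\mathcal P$ violates (1), replace $c$ by $(1-s)c+sp$, where $s=1/(2n)$. This multiplies the product by
$$\prod_I\Big(1-s+s\frac{p_i}{c_i}\Big)\ge(1-s)^n\Big(1+s\sum_I\frac{p_i}{c_i}\Big)\ge\frac9{16}\cdot2=\frac98.$$
Hence there are at most $9n\ln n$ updates. ∎

### B. Proof of Proposition 2 (Test Properties)

First ignore the truncation $N_1,N_2\le N$, so that the counts are independent Poisson variables. Truncation cannot raise the level, and by Chebyshev's inequality it lowers the power by at most $4/N$. Write $\chi=\sum\sigma_iZ_i$, and note that $Z_i=0$ when $S_i\le1$.

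**Level.** Let $p=q$ and condition on all $S_i$. Each $X_i-Y_i$ is a sum of $S_i$ fair signs. Thus, for $0\le u<1/2$,
$$\mathbb E e^{uZ_i}\le e^{-u}(1-2u)^{-1/2}\le e^{u^2/(1-2u)}.$$
So $\ln\mathbb Ee^{u\chi}\le u^2V/(1-2uW)$ for $0\le u<1/(2W)$. Chernoff's bound, optimized as in [22], shows that (2) has probability at most $e^{-L}$.

**Moments.** Put $\lambda_i=\bar N(p_i+q_i)$ and $t_i=(p_i-q_i)^2/(p_i+q_i)^2$. Given $S_i=s\ge2$, we have $Z_i=\frac2s\sum_{a<b}\epsilon_a\epsilon_b$ for i.i.d. signs with squared mean $t_i$. Therefore
$$\mathbb E[Z_i\mid S_i]=t_i(S_i-1)_+,\qquad \mathrm{Var}(Z_i\mid S_i)\le2\cdot\mathbf 1\{S_i\ge2\}+4t_i(S_i-1)_+.$$
Since $e^{-\lambda}\ge(2-\lambda)/(2+\lambda)$,
$$e_i:=\mathbb EZ_i=t_i(\lambda_i-1+e^{-\lambda_i})\ge\frac{t_i\lambda_i^2}{2+\lambda_i}.$$
The Poisson Poincaré inequality gives $\mathrm{Var}((S_i-1)_+)\le\lambda_i(1-e^{-\lambda_i})\le2\lambda_i^2/(2+\lambda_i)$. With $\mu=\mathbb E\chi$, it follows that
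$$\mathrm{Var}\,\chi\le2\,\mathbb EV+6W\mu.\tag{5}$$

**Signal.** Let $g_i=\lambda_i+\eta\bar Nc_i$, so that $\bar ND(p,q)=\sum t_i\lambda_i^2/g_i$. The terms with $g_i<1/W$ total at most $n/W$. For every other term, $\sigma_ig_i\ge\max\{1,\lambda_i\}\ge(2+\lambda_i)/3$. Hence
$$3\mu\ge\bar ND(p,q)-n/W.\tag{6}$$

**Noise.** Clearly $V\le nW^2$. For $\eta>0$, split the symbols into three groups.

- Those with $\sigma_i=1$ contribute at most $n$ to $\mathbb EV$.
- If $\sigma_i>1$ and $q_i\le3p_i$, then $\mathbb P(S_i\ge2)\le\lambda_i/2\le2\bar Np_i$ and $\sigma_i^2\le W/(\eta\bar Nc_i)$. By (1), these contribute at most $4nW/\eta$.
- For the rest, $t_i\ge1/4$, so $\mathbb P(S_i\ge2)\le4e_i$. These contribute at most $4W\mu$.

Thus $\mathbb EV\le5n\min\{W^2,W/\eta\}+4W\mu$. Checking the three possible values of $W$ gives $LW\le\Gamma$ and $Ln\min\{W^2,W/\eta\}\le\Gamma^2$. So $L\,\mathbb EV\le5\Gamma^2+4\Gamma\mu$.

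By (6), a large $C$ makes $\mu/\Gamma$ as large as we wish. Then $L\,\mathbb EV\le9\Gamma\mu$, and (5) gives $\mathrm{Var}\,\chi\le15\Gamma\mu$. By Markov's inequality, the threshold in (2) is below $\mu/2$ with probability at least $0.9$. By Chebyshev's inequality, $\chi\ge\mu/2$ with probability at least $0.9$. Finally $D\le2$, so $4/N\le0.05$ for large $C$. ∎

### C. Proof of Theorem 1 (Sample Complexity)

Let $(p,q)\in\mathrm{Alt}(\rho)$, and put $p'=\theta p+\eta c$ and $q'=\theta q+\eta c$. By convexity, $(p',q')\in\mathrm{Alt}(\theta\rho)$. For their midpoint $r$,
$$\chi^2(p'\|r)=\chi^2(q'\|r)=\frac12\sum_i\frac{\theta^2(p_i-q_i)^2}{\theta(p_i+q_i)+2\eta c_i}\le\frac{D(p,q)}2.$$
Applying (4) to the minimax test gives $1/4\le\exp(N^*D(p,q)-L)$. Since $L\ge2$,
$$N^*(\theta\rho,L)\ge\frac{L}{4D(p,q)}.\tag{7}$$
Now use $\Gamma\le RL$ and Proposition 2. ∎

### D. Proof of Theorem 2 (Computational Lower Bound)

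We use two published results.

*Pseudorandom functions* [23], [24]. If one-way functions exist, there are functions $F_s:\{0,1\}^d\to\{0,1\}^d$, indexed by seeds $s\in\{0,1\}^d$ and computable in time $\mathrm{poly}(d)$, with the following property. For uniform $s$, polynomial-size oracle circuits distinguish $F_s$ from a random function only with advantage $o(1)$. Subexponential security means that this holds for circuits of size $2^{d^a}$, for some $a\in(0,1]$.

*Proofs of proximity* [19], [20, Sec. 9]. There is a polynomial-time map from satisfiable Boolean circuits to 3-CNF formulas, in the input variables and auxiliary variables, with two properties. Every accepted input extends to a satisfying assignment. If an assignment violates a fraction $\xi$ of the clauses, its input part is within relative Hamming distance $C\xi$ of an accepted input.

**Step 1: A polytope whose long vectors reveal a seed.**

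Fix $\vartheta\in(0,1/2]$, and put $\beta=1/50$ and $\tau=\beta\vartheta^2/2$. Let $k$ be the least integer with $(3/4)^k\le\beta\tau^2/5$. Truncate the values $F_s(j)$, $j\in[M]$, to $k$ bits; $M$ is chosen in Step 2. Let $\mathrm{Enc}:\{0,1\}^d\to\{0,1\}^m$ be an explicit linear code with relative distance at least $1/4$ and $m=\mathrm{poly}(d)$.

For each $j$, take a circuit of size $\mathrm{poly}(d)$ accepting exactly the strings that consist of $k$ copies of $\mathrm{Enc}(s)$ and $m$ copies of $F_s(j)$, for some $s$. Apply the second result and identify the copies. This gives a formula $\Phi_j$ in variables $u\in\{0,1\}^m$, $o\in\{0,1\}^k$ and auxiliary variables. Each pair $(\mathrm{Enc}(s),F_s(j))$ extends to a satisfying assignment. Any assignment violating a fraction $\xi$ of the clauses satisfies
$$\mathrm{dist}(u,\mathrm{Enc}(s))+\mathrm{dist}(o,F_s(j))\le C_0\xi\tag{8}$$
for some $s$, where dist is relative Hamming distance and $C_0$ is absolute. By repeating clauses cyclically, we may assume that all $\Phi_j$ have equally many clauses. This at most doubles $C_0$.

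A *probe* of $\Phi_j$ consists of one clause, one coordinate of $u$ and one coordinate of $o$. For each $j$ and each sequence of $\ell$ probes, introduce a *table*: a nonnegative measure on assignments to the variables in those probes. Let $\mathcal Y$ be the polytope of collections $y$ of tables such that:

- all tables have the same total mass $|y|\le1$;
- each table vanishes on assignments that violate one of its clauses;
- tables with the same $j$ have equal marginals on their common variables;
- tables with different $j$ have equal marginals on their common $u$-variables.

The mass $y_j(E)$ is then well defined for any event $E$ whose variables are covered by $\ell$ probes. Let $\|y\|^2$ be the average, over tables, of the sum of squared entries, so that $\|y\|\le|y|$. Each seed gives a point $y^s\in\mathcal Y$ made of point masses, with $\|y^s\|=|y^s|=1$.

**Lemma 1 (Rounding).** *Let $z$ be a consistent family of probability tables on the single probes of $\Phi_j$, each supported on assignments satisfying its clause. Define its defect as $\xi=1-\mathbb E_P\sum_az_P(a)^2$, where $P$ is a uniform probe. Then, with $C_1=2+2C_0$, some seed $s$ satisfies*
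$$\frac1m\sum_iz\big(u_i\ne\mathrm{Enc}(s)_i\big)+\frac1k\sum_iz\big(o_i\ne F_s(j)_i\big)\le C_1\xi.$$

*Proof.* Round each variable to its more likely value. Put $\xi_P=1-\sum_az_P(a)^2$. Some assignment has $z_P$-mass at least $1-\xi_P$, so each variable of $P$ differs from its rounded value with probability at most $\xi_P$. If $\xi_P<1/2$, that assignment is the rounded one, and the clause of $P$ is satisfied. The rounding therefore violates at most a fraction $2\xi$ of the clauses. Apply (8). ∎

Set $t=\lceil2C_1k\ln(1/\vartheta)/\beta^2\rceil$ and $\ell=t+k$.

**Lemma 2 (Decoding).** *If $y\in\mathcal Y$ and $\|y\|\ge\vartheta$, then some seed $s$ satisfies*
$$\mathrm{out}(s):=\frac1M\sum_jy_j\big(o=F_s(j)\big)\ge0.9\,\|y\|^2.$$

*Proof.* Let $\Pi_i=\mathbb E\sum_ay_j(a)^2$. The expectation is over uniform $j$ and a uniform sequence $\mathbf P$ of $i$ probes, and $a$ ranges over assignments to their variables. The $\Pi_i$ are nonincreasing, with $\Pi_0\le1$ and $\Pi_\ell=\|y\|^2\ge\vartheta^2$. So some $i<t$ has
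$$\Pi_{i+1}\ge\vartheta^{2/t}\,\Pi_i\ge\Big(1-\frac{\beta^2}{C_1k}\Big)\Pi_i.$$
Fix this $i$. For $y_j(a)>0$, let $\xi(j,\mathbf P,a)$ be the defect of the conditional tables $y_j(\cdot\mid a)$. Then
$$\Pi_i-\Pi_{i+1}=\mathbb E\sum_ay_j(a)^2\,\xi(j,\mathbf P,a).$$
Call $(j,\mathbf P,a)$ *good* if its defect is at most $\beta/(C_1k)$ and $y_j(a)\ge\beta\vartheta^2$. Each of the two conditions removes at most $\beta\Pi_i$ from $\Pi_i$. Hence
$$\mathbb E\sum_{a\text{ good}}y_j(a)^2\ge(1-2\beta)\|y\|^2.\tag{9}$$

For uniform $I\in[m]^k$, define $\mathrm{agr}(s)=\mathbb E_I\,y_j(u_I=\mathrm{Enc}(s)_I)$. This does not depend on $j$. Lemma 1 assigns a seed $s$ to each good triple. Since $k$ further probes cover $o$ and $u_I$, the union bound applies within one table and gives
$$y_j\big(a,\ o=F_s(j)\big)\ge(1-\beta)y_j(a),\qquad \mathrm{agr}(s)\ge(1-\beta)y_j(a)\ge\tau.\tag{10}$$

Distinct codewords agree on $I$ with probability at most $(3/4)^k$. By Bonferroni's inequality, any $r\le3/\tau$ seeds have total agreement at most $1+\frac{r^2}2(3/4)^k\le1+\beta$. So the list $\mathcal L=\{s:\mathrm{agr}(s)\ge\tau\}$ has fewer than $\lceil2/\tau\rceil$ members, and its total agreement is at most $1+\beta$.

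Multiply the two bounds in (10) and sum over good triples. By (9),
$$(1-\beta)^2(1-2\beta)\|y\|^2\le\sum_{s\in\mathcal L}\mathrm{agr}(s)\,\mathrm{out}(s)\le(1+\beta)\max_s\mathrm{out}(s).$$
For $\beta=1/50$ this proves the lemma. ∎

**Step 2: The instances.**

There are three variants. Variant I treats any $\theta<1$. Variants II and III have $\mathcal P=\mathcal Q$, and treat $\theta\in[0.9,1)$ and $\theta=1$ respectively.

In I and II, the *label* of $o$ is $o$ itself. In III, the label is the first $k-1$ bits of $o$, and the last bit is the *flag*. Let $J$ be the number of labels, and let $v_s(j)$ be the label of $F_s(j)$.

Let $n_T$ be the number of tables. Put $\omega=0$ in I and $\omega=2$ in II and III. List all entries of $y$, followed by $\omega n_T$ copies of $|y|$, as $(y_e)_{e\le n_A}$. The alphabet is the union of $A=[n_A]\times\{\pm\}$ and $B=[M]\times[J]$, so $n=2n_A+MJ$. With $b=n^{-14}$, define for $y\in\mathcal Y$ and $h\in\mathbb R_+^M$
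$$r(e,\pm)=\frac{1\pm n^{-8}y_e}{2n_A},\qquad r(j,v)=b\left[\frac{y_j(\text{label}=v)+(1-|y|)/J}{M}+\frac{h_j}J\right].$$
Let $q(y,h)$ be $r$ divided by its total mass $1+b+b\sum_jh_j$.

The set $\mathcal Q$ consists of all $q(y,h)$ with $\sum_jh_j\le1$ in I and II. In III this constraint is replaced by
$$h_j\le1-y_j(\text{flag}=0)\ \ \text{for all }j,\qquad\frac1M\sum_jy_j(\text{flag}=0)\ge\frac{|y|}4.\tag{11}$$
In I, $\mathcal P$ is the part of $\mathcal Q$ with $y=0$.

The products $q(A)y_e$ and $q(A)h_j$ are linear functions of $q$. Multiplying the defining relations by $q(A)$ therefore describes $\mathcal P$ and $\mathcal Q$ by $\mathrm{poly}(n)$ explicit rational linear inequalities.

We have $n\le Md^{O(k^2)}$, $k=O(\ln(1/\vartheta))$ and $J=\vartheta^{-O(1)}$. For fixed $\theta$, take $\vartheta=\theta/2$ and $M=d^g$ with a large constant $g$. For part 2 of the theorem, take $d=\lceil(\ln M)^{2/a}\rceil$ and $\vartheta=\frac12\exp(-(2\ln M)^{1/3})$. In both cases, for large $n$,
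$$M\ge n^{1-\varepsilon/4},\qquad d\le n^{\varepsilon/4},\qquad J/\vartheta^4=n^{o(1)},\qquad\vartheta\le\theta/2,\tag{12}$$
and $F$ is secure against circuits of size $\mathrm{poly}(n)$.

Define
$$\delta(y,y')^2=\|y-y'\|^2+\omega(|y|-|y'|)^2,\qquad\zeta=n^{-8}\sqrt{n_T/2}\,/\,n_A\ge n^{-9}.$$
The restrictions of $r$ and $r'$ to $A$ are at $\ell_2$ distance $\zeta\delta(y,y')$. Each $q(y,h)$ is within $\ell_1$ distance $2bn$ of the corresponding restriction. Hence
$$\big|\,\|q(y,h)-q(y',h')\|_2-\zeta\delta(y,y')\big|\le4n^{-4}\zeta.$$
Choose a rational $\rho$ with $\sqrt{1+\omega}-5n^{-4}\le\rho/\zeta\le\sqrt{1+\omega}-4n^{-4}$. Then $(q(0,h),q(y^s,h))\in\mathrm{Alt}(\rho)$ whenever $(y^s,h)$ is feasible. Also, every pair $p=q(y',h')$, $q=q(y,h)$ in $\mathrm{Alt}(\theta\rho)$ satisfies
$$\delta(y,y')\ge\theta\sqrt{1+\omega}-9n^{-4}.\tag{13}$$

**Step 3: The minimax sample size is small.**

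**Lemma 3 (Scan Test).** *Let $f_s$, $s\in\{0,1\}^d$, be functions on the alphabet. Suppose that for every pair in $\mathrm{Alt}(\theta\rho)$, some $s$ satisfies*
$$0<\mathbb E_pf_s^2+\mathbb E_qf_s^2\le U\,(\mathbb E_pf_s-\mathbb E_qf_s)^2.$$
*Then $N^*(\theta\rho,L)\le C(L+d)U$.*

*Proof.* Let $D_a$ be the difference of the values of $f_s$ at the $a$-th observations of the two samples. Reject if $(\sum_aD_a)^2>2(L+d+1)\sum_aD_a^2$ for some $s$. Under the null the $D_a$ are symmetric. Hoeffding's inequality given their absolute values, with a union bound over $s$, gives level $e^{-L}$.

Under an alternative, take the promised $s$ and put $v=\mathbb E_pf_s^2+\mathbb E_qf_s^2$. Each of the events $\sum D_a^2\le8Nv$ and $|\sum D_a-N\mathbb ED_1|\le\sqrt{8Nv}$ has probability at least $3/4$. Together they force rejection when $N\ge C(L+d)U$. ∎

In I and II, let $f_s(j,v)=\mathbf 1\{v=v_s(j)\}-1/J$ on $B$, and $f_s=0$ on $A$. Then
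$$\sum rf_s=b\,\big(\mathrm{out}(s)-|y|/J\big),\qquad\mathbb E_qf_s^2\le2b,\qquad 1/J\le\vartheta^2/100.$$

*Variant I.* Here $y'=0$, so $\mathbb E_pf_s=0$, and (13) gives $\|y\|\ge\vartheta$. By Lemma 2, $\mathbb E_qf_s\ge b\vartheta^2/2$ for some $s$.

*Variant II.* By symmetry assume $|y|\ge|y'|=:x$. Since the entries are nonnegative,
$$\delta(y,y')^2\le\|y\|^2+x^2+2(1-x)^2\le2+\|y\|^2-x.\tag{14}$$
With (13) and $\theta\ge0.9$, this gives $\|y\|^2-x\ge0.4$. Lemma 2 yields an $s$ with
$$\mathbb E_qf_s-\mathbb E_pf_s\ge b\,(0.9\|y\|^2-1/J-x)-O(b^2)\ge b/4.$$

*Variant III.* Now (13) and (14) give $\|y\|^2\ge1-O(n^{-4})$ and $x=O(n^{-4})$. So for *every* $j$, the normalized single-probe tables have defect $O(n^{-3})$. The seeds supplied by Lemma 1 coincide, because the $u$-marginals are shared and the code has distance $1/4$. For this common seed, $y_j(o\ne F_s(j))=O(n^{-3})$ for all $j$.

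Let $Z_s$ be the set of $j$ for which $F_s(j)$ has flag $0$. By (11), $|Z_s|\ge M/5$, and $h_j=O(n^{-3})$ on $Z_s$. Let $f_s$ be the indicator of $\{(j,v):j\in Z_s,\ v\ne v_s(j)\}$. Then $\mathbb E_qf_s=O(bn^{-2})$ and $\mathbb E_pf_s\ge b/11$. So the hypothesis of Lemma 3 holds with $U=C/b$.

In all three variants we conclude that
$$N^*(\theta\rho,L)\le\frac{C(L+d)}{\vartheta^4b}.\tag{15}$$

**Step 4: Random labels cannot be detected.**

Put
$$\lambda=\Big(\frac L{340MJ}\Big)^{1-\kappa},\qquad\Lambda=\frac{\lambda M}b,\qquad N_0=\lfloor\Lambda/4\rfloor\le n^{15}.$$
By (12) and $L\le n^{1-\varepsilon}$, we have $\lambda M/L\to\infty$, and $\lambda^2J\le1$ for large $n$.

Let $\pi=\lambda/2$ in I and II, and $\pi=1/2$ in III. Draw independent bits $H_j\sim\mathrm{Bernoulli}(\pi)$ and independent uniform labels $v_j$. Set $h_j=H_j/(\lambda M)$ and $p=q(0,h)$. Let $\tilde q$ be the normalization of the measure $\tilde r$ that equals $1/(2n_A)$ on $A$ and has
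$$\tilde r(j,v)=b\,\big[\mathbf 1\{v=v_j\}/M+h_j/J\big].$$

**Lemma 4 (Random Labels).** *Suppose a test uses at most $N_0$ observations from each distribution and has level $e^{-L}$ on $\mathcal P$. Then its average power at $(p,\tilde q)$ is at most $0.41+o(1)$.*

*Proof.* Generate two Poisson samples whose mean measures are $\Lambda$ times the unnormalized measures. Order each sample at random and apply the test, accepting if there are too few observations. This changes the power by $o(1)$ and does not raise the level.

Let $\mathbb P_1$ be the resulting mixture for $(p,\tilde q)$, and $\mathbb P_0$ the mixture for $(p,p)$. In III, $p\in\mathcal P$ always. In I and II, Chernoff's bound shows that $p\notin\mathcal P$ with probability at most $e^{-\lambda M/6}$. Thus $\mathbb P_0(\text{reject})\le e^{-L}+e^{-\lambda M/6}$.

Both mixtures are products over $A$ and the indices $j$, and they agree on $A$. Fix $j$ and consider its $2J$ counts. Given $H_j=i$, their null law $\mathsf N_i$ is Poisson with all means $(i+\lambda)/J$. Their alternative law $\mathsf A_i$ adds $\lambda(\mathbf 1\{v=v_j\}-1/J)$ to the means of the second sample, and averages over $v_j$.

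Product Poisson laws with mean vectors $f,g,w$ satisfy
$$\int\frac{\mathsf P_f\mathsf P_g}{\mathsf P_w}=\exp\sum\frac{(f-w)(g-w)}w.$$
The added vector sums to zero. Hence, with independent uniform labels $v,v'$,
$$\int\frac{(\mathsf A_i-\mathsf N_i)^2}{\mathsf N_1}=e^{2(1-i)/(1+\lambda)}\Big(\mathbb E\exp\frac{\lambda^2(J\mathbf 1\{v=v'\}-1)}{1+\lambda}-1\Big)\le e^{2(1-i)}\lambda^4J.$$
Here we used $e^x\le1+x+x^2$ for $|x|\le1$.

The null mixture at $j$ is at least $\pi\mathsf N_1$. So the $\chi^2$ divergence at $j$ is at most $2(e^2+1)\lambda^4J/\pi\le17\lambda^4J/\pi$. By the choice of $\lambda$,
$$1+\chi^2(\mathbb P_1\|\mathbb P_0)\le\exp(17M\lambda^4J/\pi)=e^{L/10}.$$
Now (4) gives $\mathbb P_1(\text{reject})^2\le e^{-1.8}+o(1)$, and $e^{-0.9}<0.41$. ∎

**Step 5: Efficient tests fail.**

Suppose that, for infinitely many $n$, an efficient test has level $e^{-L}$ on $\mathcal P$, power at least $1/2$ on $\mathrm{Alt}(\rho)$, and $N\le N_0$.

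Draw a uniform seed $s$. In I and II, draw $H$ as in Step 4, independently of $s$. In III, let $H_j$ be the flag of $F_s(j)$. Again put $h_j=H_j/(\lambda M)$. Then $(y^s,h)$ is feasible with probability $1-o(1)$. In III this holds because, by pseudorandomness, at least a quarter of the flags vanish with probability $1-o(1)$. So the average power at $(q(0,h),q(y^s,h))$ is at least $1/2-o(1)$.

Now remove the perturbation on $A$ from the second distribution. The $\chi^2$ divergence is at most $n^{-16}$ per observation and $N\le n^{15}$, so the power changes by $o(1)$.

The resulting pair is $(p,\tilde q)$ with $v_j=v_s(j)$. It depends on $s$ only through $F_s(1),\dots,F_s(M)$. Given these values, a polynomial-size circuit can sample the data with negligible error and run the test. Replacing $F_s$ by a random function therefore changes the power by $o(1)$. This contradicts Lemma 4.

Thus $N>N_0$ for all large $n$. By (12) and (15),
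$$\frac{N_0}{N^*(\theta\rho,L)}\ge\frac{\vartheta^4}{CJd}\Big(\frac ML\Big)^\kappa\ge n^{-\varepsilon/2-o(1)}\Big(\frac nL\Big)^\kappa.\tag{16}$$
This proves Theorem 2. ∎

*Proof of Remark 2.* Use the parameters of variant III. By Lemma 4, any test of level $e^{-L}$ with $N_0$ observations has power below $1/2$ at some pair $(p,\tilde q)$ for which at least $M/4$ of the $H_j$ vanish. Take $\mathcal P=\{p\}$, let $\mathcal Q$ be the segment $[p,\tilde q]$, and put $\rho=\|p-\tilde q\|_2$. Apply Lemma 3 to the single indicator of $\{(j,v):H_j=0,\ v\ne v_j\}$. It gives $N^*(\theta\rho,L)\le CL/(\theta^2b)$, and the ratio is bounded below as in (16). ∎

### E. Proof of Theorem 3 (Detection Latency)

**Part 1.** At most $2t$ tests are run by time $t$, each at level $1/(2\gamma)$. So the procedure is $\gamma$-valid.

Let $w$ be the least power of two that meets the sample size of Proposition 2. If $\nu\ge2w$, the test at time $w\lfloor\nu/w\rfloor+2w\le\nu+2w$ compares a pre-change block with a post-change block. The latency is therefore at most $2w\le C\Gamma/D(p,q)$.

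Conversely, a $\gamma$-valid procedure with latency $T$ gives a test of level $2T/\gamma$ and power at least $1/2$: concatenate two samples of size $T$, and reject if $\mathcal T\le2T$. If $T\le\sqrt\gamma/3$, this level is at most $e^{-L/2}$, and $L/2\ge2$. By (7), $T^*(\theta\rho,\gamma)\ge L/(8D(p,q))$ for every pair in $\mathrm{Alt}(\rho)$. Since $\Gamma\le RL$, part 1 follows.

**Part 2.** Run the block scheme with the minimax test of level $1/\gamma$ and a single window length. This gives $T^*(\theta\rho,\gamma)\le2N^*(\theta\rho,\ln\gamma)$, which by (15) is at most $n^{16}\le\sqrt\gamma/3$.

Define $N_0$ with $L=\frac12\ln\gamma$. An efficient procedure with latency $T\le N_0\le n^{15}$ would give an efficient test of level $2T/\gamma\le e^{-L}$ with at most $N_0$ observations. Step 5 excludes this. The computation in (16) completes the proof. ∎

### F. Proof of Proposition 3 (Symmetric Priors)

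Let $\bar S=G^{-1/2}S_*G^{-1/2}$ and $v=\|\bar S\|_F$.

**The test.** Under the null, flipping the signs of the $d_a$ independently preserves their joint law. Chebyshev's inequality over the signs gives level $1/9<e^{-2}$.

For a pair in $\mathrm{Alt}(\rho)$, put $\delta=p-q$. The matrix $\delta\delta^T$ satisfies (3), so minimality of $S_*$ gives $\mu:=\delta^T\Sigma\delta\ge v^2$. Central symmetry implies $p,q\le2c$, and hence $\mathbb Ed_ad_a^T\preceq8G$. It follows that
$$\mathbb E(d_1^T\Sigma d_2)^2\le64v^2,\qquad\mathbb E(d_1^T\Sigma\delta)^2\le8v\mu.$$
The statistic therefore has mean $N(N-1)\mu$ and variance at most $32N^3v\mu+128N^2v^2$. The squared threshold has mean $O(N^2v^2)$. So the power is at least $1/2$ once $N\ge C_2/v$, for an absolute constant $C_2$.

**The lower bound.** For a vector $\xi$ of fair signs and $A\succeq0$ with $\mathrm{Tr}A<1/2$, Gaussian linearization gives
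$$\mathbb Ee^{\xi^TA\xi}\le(1-2\,\mathrm{Tr}A)^{-1/2}.\tag{17}$$
Write $S_*=UU^T$, where $U$ has orthogonal columns, and put $\delta=\theta U\xi$. Then $\mathbf 1^T\delta=0$ and $\|\delta\|_2\ge\theta\rho$. By (17) with $A=U^TQ_kU/16$,
$$\mathbb P(\delta^TQ_k\delta>1)\le\sqrt2\,e^{-1/(16\theta^2)}\le\frac1{10K}$$
when $C$ is large. Condition on $c+\delta\in\mathcal Q$, an event of probability at least $0.9$. Compare the resulting mixture of pairs $(c,c+\delta)$ with the null pair $(c,c)$.

If $N\theta^2v\le1/2$, then averaging over an independent copy $\xi'$ and using (17) again gives
$$1+\chi^2\le\frac{\mathbb E\exp(N\theta^2\xi^TU^TG^{-1}U\xi')}{0.81}\le\frac{(1-N^2\theta^4v^2)^{-1/2}}{0.81}<\frac{e^2}4.$$
By (4), $N^*(\theta\rho,2)>1/(2\theta^2v)$. For large $C$ this is at least $C_2/v$. ∎
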